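# Realizing Power Functions by Generalized Bayes Rules: Exact Conditions and the Optimal Number of Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized Bayes rule maximizes the integral of the power function against a non-zero finite signed measure. Song, Dulek and Gezici stated that such rules realize every power function of a composite testing problem. It is shown that this holds exactly when two different priors produce the same mixture density, so it fails for the normal family. A quantitative replacement is then proved under weaker assumptions. On an infinite parameter space, rules whose measures have $n+1$ atoms approximate every power function with error at most twice the Kolmogorov $n$-width of the densities. If only approximate dominance is required, the rule can be taken to be a likelihood ratio test between finite mixtures on the two hypotheses. The approximation bound is tight within a factor of four, for every $n$, in every single-parameter exponential family. For log-concave exponential families of any dimension, the number of atoms needed for a given accuracy is found up to constant factors. For a normal mean, it is found to within one atom.

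**Index Terms.** Composite hypotheses, complete classes, generalized Bayes rules, Kolmogorov widths, exponential families.

## I. Introduction

A structural result in detection theory reduces the search for a good decision rule to a small family. For two simple hypotheses, the Neyman–Pearson (NP) lemma reduces it to likelihood ratio tests, and the generalized NP lemma treats finitely many constraints [1], [2]. Criteria that are arbitrary functions of finitely many error probabilities are studied in [3]. For composite hypotheses, Wald's complete class theorems lead to Bayes rules and their limits [4], while convex duality leads to least-favorable mixtures [5]. These results do not bound the number of support points of the priors when the parameter space is infinite.

Motivated by nonlinear criteria in behavioral detection, Song, Dulek and Gezici [6] proposed a reduction that does not depend on the criterion. Their Theorem 3 states that, if the set of power functions has an empty interior, then each power function belongs to a *generalized Bayes rule*, that is, a Bayes rule for a signed measure. We show that this statement is incorrect. The valid part of its proof, an application of the Bishop–Phelps theorem, shows that the power functions of these rules are dense. It gives no rate and no information about the measures.

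Numerical methods work with finitely supported priors [7]. For finitely many null distributions, Aradillas Fernández et al. [8] obtain a nearly optimal test by averaging many NP tests. They point out that the NP test of a nearly least-favorable prior may violate the false-alarm constraint. Ketz, McCloskey and Scherer [9] use a minimax argument to dominate a given test, on a fixed grid of alternatives, by a test that maximizes a weighted average power. The weights may charge the whole grid.

Small supports have been studied for related problems. Games of exactly low rank have equilibria with small supports, by Carathéodory's theorem [10], [11]. Ma, Wu and Yang [12] determine how many atoms are needed to approximate a univariate Gaussian mixture *density*. A Bayes rule, however, depends on the *sign* of a signed mixture, which such approximations do not preserve. For totally positive kernels in one variable, Micchelli and Pinkus [13], [14] express $n$-widths through functions with at most $n$ sign changes. That theory relies on the ordering of the real line.

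Our contributions are as follows.

1. In Section III-A, we characterize the families for which the conclusion of [6, Theorem 3] is true. For all other families, generalized Bayes rules realize only a meagre set of power functions (Theorem 1).

2. In Section III-B, we prove our main result: $n+1$ atoms suffice for an error of twice the $n$-width (Theorem 2). Only continuity in total variation is assumed. A one-sided version places the positive atoms on the alternative and the negative atoms on the null, and it can keep a false-alarm constraint exactly (Corollary 3).

3. In Section IV, we show that the bound is tight within a factor of four in all single-parameter exponential families, discrete or continuous (Theorem 4). For the normal example of [6], we locate the required number of atoms between two consecutive integers (Corollary 5).

4. In Section V, we prove a converse in any dimension that allows the atoms to be placed freely (Theorem 6). It yields the exact order of the number of atoms for log-concave exponential families (Theorem 7).

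## II. Problem Formulation

Let $\Theta\subset\mathbb R^d$ be compact, and let the non-empty sets $\Theta_0$ (null) and $\Theta_1$ (alternative) partition it. Under $\theta$, the observation $Y\in\mathbb Y$ has density $f_\theta$ with respect to a $\sigma$-finite measure $\mu$. We write $\|\cdot\|_1$ for the norm of $L^1(\mu)$. The following is assumed throughout.

**Assumption 1.** The map $\theta\mapsto f_\theta\in L^1(\mu)$ is continuous.

Unlike [6], we do not require a common support. Let $\Delta$ be the set of measurable rules $\delta:\mathbb Y\to[0,1]$, and let $\mathcal P$ be the set of their power functions $p(\theta;\delta)=\int\delta f_\theta\,d\mu$. The set $\Delta$ is weak\* compact in $L^\infty(\mu)$. The set $\mathcal P$ is convex and compact in $(C(\Theta),\|\cdot\|_\infty)$; the proof of this in [6, Lemma 1] uses only Assumption 1.

For a finite signed measure $\nu=\nu^+-\nu^-$ on $\Theta$, put $f_\nu=\int f_\theta\,\nu(d\theta)\in L^1(\mu)$. If $\nu\ne0$, we call $\delta$ a *generalized Bayes rule for $\nu$* when it maximizes $\int p(\theta;\delta)\,\nu(d\theta)=\int\delta f_\nu\,d\mu$. Equivalently,

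$$
\delta=1\ \text{ a.e. on }\{f_\nu>0\},\qquad \delta=0\ \text{ a.e. on }\{f_\nu<0\}. \tag{1}
$$

Ties may be randomized arbitrarily. The rules of [6, Theorem 3] correspond to $\nu=\pi^+-c\pi^-$, with $c\ge0$ and mutually singular probability measures $\pi^\pm$.

Let $\mathcal B$ be the set of power functions of generalized Bayes rules. Let $\mathcal B_N\subset\mathcal B$ be the subset obtained from measures supported on at most $N$ points. We study

$$
\mathcal E_N=\sup_{p\in\mathcal P}\ \inf_{q\in\mathcal B_N}\|p-q\|_\infty,\qquad N(\epsilon)=\min\{N\ge1:\mathcal E_N\le\epsilon\}.
$$

The locations and weights of the atoms may depend on $p$. We compare these quantities with the Kolmogorov width and the corresponding approximate rank,

$$
w_n=\inf_{\dim W\le n}\ \sup_{\theta\in\Theta}\ \inf_{u\in W}\|f_\theta-u\|_1,\qquad R(\epsilon)=\min\{n\ge0:w_n\le\epsilon\},
$$

where $W$ ranges over linear subspaces of $L^1(\mu)$. We have $w_0=1$, and $w_n\downarrow0$ by compactness.

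## III. Structural Results

### A. Exact Realization

We first determine when generalized Bayes rules realize all power functions.

**Theorem 1.** *The following statements are equivalent.*

*a) $\mathcal B=\mathcal P$.*

*b) $\mathcal B$ contains the power function of some rule with $0<\delta<1$ everywhere.*

*c) $f_\nu=0$ for some $\nu\neq0$.*

*If they fail, then $\mathcal B$ is a countable union of closed, nowhere dense subsets of $\mathcal P$.*

*Proof.* See Appendix A. ∎

Under c), $\nu(\Theta)=\int f_\nu\,d\mu=0$, so $\nu$ is a multiple of a difference $\pi^+-\pi^-$ of mutually singular priors with the same mixture. Almost every observation is then a tie, and every rule satisfies (1). Thus the conclusion of [6, Theorem 3] holds only when it places no restriction on the rule.

**Remark 1.** Let $Y\sim\mathcal N(\theta,1)$ and $\Theta=[-1,1]$. The hypotheses of [6, Theorem 3] hold, since a compact subset of $C[-1,1]$ has an empty interior. Taking Fourier transforms shows that c) fails. Hence no constant $\alpha\in(0,1)$ lies in $\mathcal B$. This also contradicts [6, Corollary 4].

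The error occurs in [6, Appendix B], where a weak limit of signed measures of total variation one is taken to be non-zero. Writing $[\theta]$ for the unit mass at $\theta$, the sequence $\frac12([1/k]-[0])$ shows that the limit can vanish. The proofs in Sections IV–VI of [6] do not use that theorem.

### B. Rules with Finitely Many Atoms

The next theorem is our main result.

**Theorem 2.** *Let $n\ge0$, $\epsilon>2w_n$ and $p\in\mathcal P$.*

*i) There exist $\nu\ne0$ supported on at most $n+1$ points, with $\nu^+$ carried by $\Theta_1$ and $\nu^-$ by $\Theta_0$, and a generalized Bayes rule for $\nu$ whose power function $q$ satisfies*

$$
q\le p+\epsilon\ \text{ on }\Theta_0,\qquad q\ge p-\epsilon\ \text{ on }\Theta_1. \tag{2}
$$

*ii) If $\Theta$ is infinite, there exists $q\in\mathcal B_{n+1}$ with $\|q-p\|_\infty\le\epsilon$. Consequently,*

$$
\mathcal E_{n+1}\le 2w_n. \tag{3}
$$

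*Proof.* See Appendix B. ∎

The rule in part i) is an ordinary likelihood ratio test, with threshold in $[0,\infty]$, between a finite mixture on $\Theta_1$ and one on $\Theta_0$. Part i) is therefore a complete class theorem with a bound on the support of the prior.

**Remark 2.** It is not enough to find a suitable $\nu$ and then discretize it. Suppose that $\nu$ has total variation one and that its rule satisfies $\|q-\frac12\|_\infty\le\epsilon$. Then $\|f_\nu\|_1=\int(2q-1)\,d\nu\le2\epsilon$, so an $L^1$ error of order $\epsilon$ can reverse the sign of $f_\nu$ everywhere. We instead reduce the support by a *continuous* map and place that map inside a fixed-point argument. The resulting rule is exactly Bayes for the reduced measure.

### C. False-Alarm Control

The slack on the null in (2) can be removed. Let $\Lambda_0$ and $\Lambda_1$ be probability measures on $\Theta_0$ and $\Theta_1$.

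**Corollary 3.** *Let $2w_n<\epsilon<\alpha<1$. Suppose that $p\in\mathcal P$ satisfies $\sup_{\Theta_0}p\le\alpha$, or that it satisfies $\int p\,d\Lambda_0\le\alpha$. Then some likelihood ratio test as in Theorem 2 i) satisfies the same constraint and has power $q\ge p-2\epsilon/\alpha$ on all of $\Theta_1$.*

*Proof.* Apply Theorem 2 i) to $(1-\epsilon/\alpha)p\in\mathcal P$. ∎

In particular, consider the objective $\int g(p)\,d\Lambda_1$ of [6] with $g$ continuous and non-decreasing. Restricting to tests with $n+1$ atoms loses at most the modulus of continuity of $g$ at $2\epsilon/\alpha$.

## IV. Single-Parameter Exponential Families

From now on, let

$$
f_\theta(y)=h(y)\,e^{\theta\cdot T(y)}/Z(\theta),\qquad T:\mathbb Y\to\mathbb R^d, \tag{4}
$$

where $Z$ is the normalizing integral and $\Theta$ is an infinite compact subset of the interior of $\{Z<\infty\}$.

**Theorem 4.** *Let $d=1$ and $n\ge0$. Every $q\in\mathcal B_{n+1}$ satisfies $\|q-\frac12\|_\infty\ge w_n/2$. Hence*

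$$
\tfrac12\,w_n\le\mathcal E_{n+1}\le2w_n .
$$

*Proof.* See Appendix C. ∎

**Remark 3.** The lower bound adapts the total positivity method of [13], [14]. Counting zeros with multiplicity lets us cover discrete observations and arbitrary randomization on ties.

### A. Numerical Example: Normal Distributions

**Corollary 5.** *Let $Y\sim\mathcal N(\theta,1)$, $\Theta=[-K,K]$ and $\tau_n=\big(eK^2/(8n)\big)^{n/2}$. There is $c_K>0$ such that, for all $n\ge K^2/2$,*

$$
c_K\,n^{-1/4}\,\tau_n\le\mathcal E_{n+1}\le2w_n\le8e^{K^2/7}\,\tau_n. \tag{5}
$$

*For all small $\epsilon$, we have $N(\epsilon)\in\{m,m+1\}$, where $m=\min\{n\ge1:n^{1/8}\tau_n\le\epsilon\}$.*

*Proof.* See Appendix C. ∎

Table I evaluates the right side of (5), rounded up, for $K=1$. This is the parameter space in the normal examples of [6].

**Table I.** Upper bounds on $\mathcal E_N$ for $\Theta=[-1,1]$.

| $N$ | 5 | 7 | 9 | 11 | 13 |
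|---|---|---|---|---|---|
| Bound | $6.7\cdot10^{-2}$ | $1.7\cdot10^{-3}$ | $3.1\cdot10^{-5}$ | $4.2\cdot10^{-7}$ | $4.8\cdot10^{-9}$ |

## V. Multi-Parameter Exponential Families

For $d\ge2$, the sign-change argument behind Theorem 4 is unavailable. We obtain a converse by counting, under the following condition. Here $|A|$ denotes Lebesgue measure.

**Assumption 2.** There are $B<\infty$ and $a\in(0,1]$ such that $\mathrm P_\theta(T\in A)\le B|A|^a$ for all $\theta\in\Theta$ and all Borel sets $A\subset\mathbb R^d$.

**Theorem 6.** *Suppose that the family (4) satisfies Assumption 2. For all small $\epsilon$,*

$$
\frac{a}{9(d+1)^2}\,R(\sqrt\epsilon)\ \le\ N(\epsilon)\ \le\ R(\epsilon/2)+1 .
$$

*Proof.* See Appendix D. ∎

### A. Log-Concave Families

Suppose that $\Theta$ has an interior point $\theta_0$ under which $T$ has a log-concave Lebesgue density $\pi$, taken upper semicontinuous. For $L\ge1$, consider the convex body

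$$
Q_L=\{t:\pi(t)\ge e^{-L}\max\pi\}.
$$

Let $r_1(L),\dots,r_d(L)$ be the semi-axes of its John ellipsoid, the inscribed ellipsoid of largest volume. In this setting the two sides of Theorem 6 have the same order.

**Theorem 7.** *With $L=\log(1/\epsilon)$, as $\epsilon\to0$,*

$$
N(\epsilon)\ \asymp\ \prod_{j=1}^d\frac{L}{\log\big(2+L/r_j(L)\big)},
$$

*where the implied constants do not depend on $\epsilon$.*

*Proof.* See Appendix E. ∎

In the following examples, $\Theta$ is any compact set of natural parameters with a non-empty interior.

- For $\mathcal N(\theta,I_d)$, we have $r_j=\sqrt{2L}$. Thus $N(\epsilon)\asymp(L/\log L)^d$.
- For $d$ independent exponential variables with unknown rates, $Q_L$ is a simplex and $r_j\asymp L$. Thus $N(\epsilon)\asymp L^d$.
- For a normal sample of size $m\ge3$ with unknown mean and variance, $T=(\sum Y_i,\sum Y_i^2)$. After a fixed affine map, $\pi(t)\propto(t_2-t_1^2/m)^{(m-3)/2}e^{-t_2/2}$ on $\{t_2\ge t_1^2/m\}$. Then $Q_L$ contains, and is contained in, rectangles with sides of orders $\sqrt L$ and $L$. Thus $N(\epsilon)\asymp L^2/\log L$.

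### B. Discussions

The lower bounds concern uniform approximation. They also apply to (2) when $\Theta_0$ and $\Theta_1$ are both dense in $\Theta$, since (2) then gives $\|q-p\|_\infty\le\epsilon$. For a particular partition, fewer atoms may suffice.

The proof of Theorem 2 gives existence but no efficient algorithm. We do not identify the leading constant in Theorem 7, and we prove no converse for discrete families with $d\ge2$.

## VI. Conclusion

Generalized Bayes rules realize all power functions only when mixtures are not identifiable. On an infinite parameter space they always approximate all power functions, and the approximate rank of the family bounds the number of atoms needed. The error bound is tight within a factor of four for single-parameter exponential families, and the number of atoms has the right order for log-concave exponential families in every dimension.

## Appendix A: Proof of Theorem 1

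A power function $p=p(\cdot;\delta)$ lies in $\mathcal B$ if and only if, for some $\nu\neq0$,

$$
0=\int (f_\nu)_+\,d\mu-\int p\,d\nu=\int\big[(1-\delta)(f_\nu)_++\delta\,(f_\nu)_-\big]\,d\mu. \tag{6}
$$

If $0<\delta<1$, then (6) forces $f_\nu=0$, so b) implies c). If $f_\nu=0$, then (6) holds for every $\delta$, so c) implies a). Clearly a) implies b).

Now suppose that c) fails. Let $\mathcal F_k$ be the set of $p\in\mathcal P$ that satisfy (6) for some $\nu$ with total variation at most one and $\|f_\nu\|_1\ge1/k$. Then $\mathcal B=\bigcup_k\mathcal F_k$.

To see that $\mathcal F_k$ is closed, let $p_j\in\mathcal F_k$ converge to $p$, with associated measures $\nu_j$. Along a subsequence, $\nu_j\to\nu$ in the weak\* topology, and $\nu$ has total variation at most one. The convergence is uniform on the compact set $2\mathcal P-1$, so

$$
\|f_{\nu_j}-f_\nu\|_1=\sup_{q\in\mathcal P}\int(2q-1)\,d(\nu_j-\nu)\to0 .
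$$

Hence $\|f_\nu\|_1\ge1/k$, and the first equality in (6) passes to the limit.

Finally, for $p\in\mathcal P$ and $0<t<1$, the function $(1-t)p+t/2$ lies in $\mathcal P\setminus\mathcal B$, because b) fails. Letting $t\to0$ shows that $\mathcal F_k$ has an empty interior in $\mathcal P$. ∎

## Appendix B: Proof of Theorem 2

Let $\Sigma$ be the probability simplex in $\mathbb R^m$. We begin with two lemmas. The first is the known lifting construction of a triangulation [15], and its proof is included for completeness.

**Lemma 8.** *Let $u_1,\dots,u_m$ lie in a real vector space of dimension at most $n$, and put $b(\lambda)=\sum_i\lambda_iu_i$. For every cost vector $\kappa\in\mathbb R^m$ outside a finite union of hyperplanes, the following holds. For each $\lambda\in\Sigma$, the cost $\kappa\cdot\lambda'$ has a unique minimizer $s(\lambda)$ on $\{\lambda'\in\Sigma:b(\lambda')=b(\lambda)\}$. The minimizer has at most $n+1$ non-zero entries, and $s$ is continuous.*

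*Proof.* For each index set $I$ such that $(u_i)_{i\in I}$ is affinely dependent, fix $z^I\neq0$ supported in $I$ with $\sum_iz^I_i=0$ and $b(z^I)=0$. Require $\kappa\cdot z^I\ne0$ for all such $I$.

If a minimizer had such a support $I$, adding a small multiple of $z^I$ of suitable sign would lower its cost. So every minimizer has an affinely independent support, of size at most $n+1$. The midpoint of two minimizers is a minimizer. Their difference is an affine dependence on its support and must vanish. This proves uniqueness.

Let $S=s(\Sigma)$ and $\lambda^0\in S$, and let $\lambda\in\Sigma$ be supported within the support of $\lambda^0$. If $s(\lambda)\ne\lambda$, then for small $t>0$ the vector $\lambda^0+t(s(\lambda)-\lambda)$ lies in $\Sigma$. It has the same image under $b$ as $\lambda^0$ and a lower cost, which is impossible. Thus $S$ is a union of closed faces of $\Sigma$, and so is compact. The continuous bijection $b|_S:S\to b(\Sigma)$ therefore has a continuous inverse, and $s=(b|_S)^{-1}\circ b$. ∎

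When $s$ is the identity, the next lemma is the usual minimax argument for dominating a test, as in [4], [9].

**Lemma 9.** *Let $\chi_1,\dots,\chi_m\in L^1(\mu)$. Let $s:\Sigma\to\Sigma$ be continuous, with $\|\sum_i(s_i(\lambda)-\lambda_i)\chi_i\|_1\le\rho$ for all $\lambda$. For every $\delta\in\Delta$, there exist $\lambda\in\Sigma$ and a maximizer $\delta^*$ of $\delta'\mapsto\int\delta'\sum_is_i(\lambda)\chi_i\,d\mu$ over $\Delta$ such that*

$$
\int(\delta^*-\delta)\chi_i\,d\mu\ge-\rho\qquad\text{for all } i.
$$

*Proof.* The set

$$
\mathcal X=\Big\{\Big(\int(\delta'-\delta)\chi_i\,d\mu\Big)_{i\le m}:\delta'\in\Delta\Big\}\subset\mathbb R^m
$$

is convex and compact, and it contains $0$. On $\Sigma\times\mathcal X$, consider the correspondence

$$
(\lambda,x)\ \mapsto\ \Big(\operatorname*{arg\,min}_{\lambda'\in\Sigma}\lambda'\cdot x\Big)\times\Big(\operatorname*{arg\,max}_{x'\in\mathcal X}s(\lambda)\cdot x'\Big).
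$$

Its values are non-empty and convex, and its graph is closed because $s$ is continuous. Kakutani's theorem gives a fixed point $(\lambda,x)$.

Let $\delta^*$ be a rule that produces $x$. It is a maximizer as required, and $s(\lambda)\cdot x\ge0$ because $0\in\mathcal X$. Since $|\delta^*-\delta|\le1$, we have $|(\lambda-s(\lambda))\cdot x|\le\rho$. Therefore

$$
\min_ix_i=\lambda\cdot x\ge s(\lambda)\cdot x-\rho\ge-\rho. \qquad ∎
$$

*Proof of Theorem 2.* Let $p=p(\cdot;\delta)$. Choose $\eta>w_n$ and $\tau>0$ with $2\eta+3\tau\le\epsilon$. There are a subspace $W$ of dimension at most $n$ and elements $u_\theta\in W$ with $\|f_\theta-u_\theta\|_1\le\eta$ for all $\theta$.

The densities form a totally bounded set. So there is a finite $G\subset\Theta$ such that, for $k=0,1$, each $\theta\in\Theta_k$ has some $\theta'\in G\cap\Theta_k$ with $\|f_\theta-f_{\theta'}\|_1\le\tau$. For such a pair and any $q\in\mathcal P$,

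$$
|(q-p)(\theta)-(q-p)(\theta')|\le\tau. \tag{7}
$$

*Part i).* Put $\sigma_\theta=1$ on $\Theta_1$ and $\sigma_\theta=-1$ on $\Theta_0$. Apply Lemma 8 to the vectors $\sigma_\theta u_\theta$, $\theta\in G$. Since $b(s(\lambda))=b(\lambda)$, Lemma 9 applies with $\chi_\theta=\sigma_\theta f_\theta$ and $\rho=2\eta$.

The resulting $\delta^*$ is a generalized Bayes rule for $\nu=\sum_{\theta\in G}s_\theta(\lambda)\sigma_\theta[\theta]$. This measure has total variation one, at most $n+1$ atoms, and the required signs. The power function $q$ of $\delta^*$ satisfies $\sigma_\theta(q-p)(\theta)\ge-2\eta$ on $G$. Now (7) gives (2).

*Part ii).* We use both signs at each point of $G$, so we must prevent the measure from cancelling to zero. As $\Theta$ is infinite, we can pick $\theta_*\in\Theta\setminus G$, and then $\theta'\in G$ with $\|f_{\theta_*}-f_{\theta'}\|_1\le\tau$. Use the labels $(\theta,\pm)$ for $\theta\in G$, together with one more label $*$, and set

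$$
\chi_{\theta,\pm}=\pm f_\theta,\quad u_{\theta,\pm}=\pm u_\theta,\qquad \chi_*=f_{\theta_*},\quad u_*=u_{\theta'} .
$$

In Lemma 8, choose $\kappa_*\in(0,1)$ and all other costs in $(3,4)$. Lemma 9 applies with $\rho=2\eta+2\tau$. Writing $s=s(\lambda)$, it gives a rule $\delta^*$ that maximizes $\int\delta' f_\nu\,d\mu$ for

$$
\nu=s_*[\theta_*]+\sum_{\theta\in G}(s_{\theta,+}-s_{\theta,-})[\theta].
$$

Its power function satisfies $|q-p|\le2\eta+2\tau$ on $G$. By (7), $\|q-p\|_\infty\le\epsilon$. The measure $\nu$ has at most $n+1$ atoms.

Suppose that $\nu=0$. Then $s_*=0$ and $s_{\theta,+}=s_{\theta,-}$ for all $\theta\in G$. So $b(s)=0$, and the cost of $s$ exceeds $3$. But the vector with weight $\frac12$ on each of $*$ and $(\theta',-)$ also has image $0$ under $b$, and its cost is below $5/2$. This contradicts the minimality of $s$. Hence $\nu\ne0$ and $q\in\mathcal B_{n+1}$. ∎

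## Appendix C: Proofs of Theorem 4 and Corollary 5

We use two standard facts here and in the later appendices.

**(Z)** Let $x_i$ be distinct real numbers, and let $P_i$ be real polynomials of degree less than $m_i$, not all zero. Then $\sum_iP_i(t)e^{x_it}$ has at most $\sum_im_i-1$ real zeros, counted with multiplicity [16, Part V].

**(D)** Let $V\subset L^\infty(\mu)$ be a subspace of dimension greater than $n$. If $\sup_\theta|\int vf_\theta\,d\mu|\ge\rho\|v\|_\infty$ for all $v\in V$, then $w_n\ge\rho$. Indeed, any $W$ of dimension at most $n$ is annihilated by some $v\in V$ of norm one.

*Proof of Theorem 4.* The upper bound is (3). Let $q=p(\cdot;\delta)\in\mathcal B_{n+1}$, with measure $\nu$. Then $f_\nu=h\,F(T)$, where $F$ is a non-zero sum of at most $n+1$ exponentials. Let $t_1,\dots,t_k$ be its real zeros, with multiplicities $m_1,\dots,m_k$. By (Z), $m:=\sum_im_i\le n$. If $m=0$, then $q\equiv0$ or $q\equiv1$, and the claim follows from $w_n\le1$. Assume $m\geq1$.

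On the interval $I=\operatorname{conv}\Theta$, define the continuous function $S(\theta)=\int(2\delta-1)f_\theta\,d\mu$ and the space

$$
U=\operatorname{span}\{\theta^le^{\theta t_i}/Z(\theta):\ i\le k,\ 0\le l<m_i\}.
$$

By (Z), $U$ is an $m$-dimensional Chebyshev space on $I$. Let $u\in U$ be a best uniform approximation of $S$ on $\Theta$, and put $r=S-u$. Then $|r|\le2\|q-\frac12\|_\infty$ on $\Theta$. By Chebyshev's alternation theorem, $r$ either vanishes on $\Theta$ or alternates in sign at $m+1$ points of $\Theta$. In both cases, $r$ has $m$ distinct zeros $\xi_1,\dots,\xi_m\in I$.

Fix $\theta\in\Theta\setminus\{\xi_1,\dots,\xi_m\}$. There are coefficients $\beta_j$ such that

$$
F_\theta(t)=\frac{e^{\theta t}}{Z(\theta)}-\sum_{j=1}^m\beta_j\frac{e^{\xi_jt}}{Z(\xi_j)}
$$

vanishes to order at least $m_i$ at each $t_i$, since (Z) makes this square linear system non-singular. By (Z) again, $F_\theta$ has exactly the same zeros and multiplicities as $F$. Hence $\operatorname{sign}F_\theta=\pm\operatorname{sign}F$ on $\mathbb R$, with one fixed choice of sign. In particular, $F_\theta$ vanishes at the ties. By (1),

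$$
\Big\|f_\theta-\sum_j\beta_jf_{\xi_j}\Big\|_1=\Big|\int(2\delta-1)\,h\,F_\theta(T)\,d\mu\Big|=\Big|S(\theta)-\sum_j\beta_jS(\xi_j)\Big| .
$$

The equations $F_\theta^{(l)}(t_i)=0$ say that the functional $\psi\mapsto\psi(\theta)-\sum_j\beta_j\psi(\xi_j)$ annihilates $U$. So $S$ may be replaced by $r$, and the right side equals $|r(\theta)|$.

Thus every $f_\theta$, $\theta\in\Theta$, is within $2\|q-\frac12\|_\infty$ of the span of $f_{\xi_1},\dots,f_{\xi_m}$. It follows that $w_n\le w_m\le2\|q-\frac12\|_\infty$. ∎

*Proof of Corollary 5.* Let $\phi$ be the standard normal density and $\mathrm{Ch}_k$ the Chebyshev polynomial of degree $k$.

*Upper bound.* The $L^1$-valued function $\Psi(z)=e^{zy-z^2/4}\phi(y)$ is entire. It satisfies $\|\Psi(z)\|_1=e^{|z|^2/4}$ and $f_\theta=e^{-\theta^2/4}\Psi(\theta)$. Put $\varrho=\sqrt{8n}/K\ge2$. On the ellipse $z=K(\zeta+\zeta^{-1})/2$, $|\zeta|=\varrho$, we have $|z|^2/4\le n/2+9K^2/64$.

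By Cauchy's estimate, the expansion $\Psi(\theta)=\sum_k\mathrm{Ch}_k(\theta/K)\,u_k$ has coefficients with $\|u_k\|_1\le2\varrho^{-k}e^{n/2+9K^2/64}$. Taking $W=\operatorname{span}\{u_0,\dots,u_{n-1}\}$ and summing over $k\ge n$ gives

$$
w_n\le4\varrho^{-n}e^{n/2+9K^2/64}\le4e^{K^2/7}\tau_n .
$$

*Lower bound.* Let $\psi_k(y)=e^{y^2/2}(-d/dy)^ke^{-y^2}$ be the Hermite functions. They satisfy $|\psi_k|\le\sqrt{2^kk!}$ [17]. For a polynomial $P(\theta)=\sum_{k\le n}\beta_k\theta^k$, put $v_P=\sum_k\beta_k\psi_k$. Integration by parts gives

$$
\int v_Pf_\theta\,dy=2^{-1/2}e^{-\theta^2/4}P(\theta). \tag{8}
$$

The coefficient of $x^{k-2i}$ in $\mathrm{Ch}_k(x)$ has modulus at most $2^{k-2i}\binom{k-i}{i}$. Also, $((k-i)!)^2\le k!\,(k-2i)!$. With $A_k=(\sqrt8/K)^k\sqrt{k!}$, these give

$$
\|v_{\mathrm{Ch}_k(\cdot/K)}\|_\infty\le\sum_{i\le k/2}\frac{(k-i)!}{i!\,\sqrt{(k-2i)!}}\Big(\frac{\sqrt8}K\Big)^{k-2i}\le e^{K^2/8}A_k .
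$$

The Chebyshev coefficients of $P$ are at most $2\max_\Theta|P|$ in modulus, and $A_{k+1}/A_k\to\infty$. Hence $\|v_P\|_\infty\le C_KA_n\max_\Theta|P|$ for some constant $C_K$. By (8) and (D), $w_n$ is at least a constant multiple of $1/A_n$. Stirling's formula gives $1/A_n\asymp n^{-1/4}\tau_n$, and Theorem 4 completes the proof of (5).

*Number of atoms.* Put $\gamma_n=n^{1/8}\tau_n$. Then $\gamma_{n+1}\asymp n^{-3/8}\tau_n$, so (5) gives $\gamma_{n+1}<\mathcal E_{n+1}<\gamma_n$ for large $n$. For small $\epsilon$, it follows that $\mathcal E_{m+1}<\gamma_m\le\epsilon<\gamma_{m-1}<\mathcal E_{m-1}$. ∎

## Appendix D: Proof of Theorem 6

The upper bound follows from (3). For the lower bound we count sign patterns, a method due to Warren [18], using the following form of his theorem [19].

**(W)** If $m\ge\ell$, then $m$ real polynomials of degree at most $k$ in $\ell$ variables realize at most $(8ekm/\ell)^\ell$ sign vectors in $\{-1,0,1\}^m$.

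The substitution that turns exponentials on a lattice into polynomials is taken from Bartlett and Williamson [20]. Put $L=\log(1/\epsilon)$, $n=R(\sqrt\epsilon)\ge1$ and $N=N(\epsilon)$. Throughout, $\epsilon$ is small.

*Step 1: a crude bound.* Since $\Theta$ is compact in the interior of $\{Z<\infty\}$, there is $r>0$ with

$$
\sup_{\theta\in\Theta}\mathrm E_\theta\, e^{2r\|T\|}<\infty. \tag{9}
$$

Fix a finite $r$-net of $\Theta$. For $\theta$ within $r$ of a net point $\theta'$, write $f_\theta=\frac{Z(\theta')}{Z(\theta)}f_{\theta'}e^{(\theta-\theta')\cdot T}$. The Taylor polynomial of degree $k-1$ approximates the exponential with error at most $2^{-k}e^{2r\|T\|}$. So a space of dimension $O(k^d)$ approximates every $f_\theta$ within $O(2^{-k})$. Hence $R(\epsilon)=O(L^d)$, and both $n$ and $N$ are $O(L^d)$.

*Step 2: many separated power functions.* Since $w_{n-1}>\sqrt\epsilon$, we can choose $\theta_1,\dots,\theta_n$ successively so that $f_{\theta_i}$ is at distance more than $\sqrt\epsilon$ from the span of its predecessors. The Hahn–Banach theorem gives functions $v_i$ with $|v_i|\le1$ and

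$$
\int v_if_{\theta_i}\,d\mu>\sqrt\epsilon,\qquad \int v_if_{\theta_j}\,d\mu=0\quad(j<i).
$$

Let $\tau=12n\sqrt\epsilon$. Consider the rules $\delta_x=\frac12+\frac1{2n}\sum_ix_iv_i$ for $x\in([0,1]\cap\tau\mathbb Z)^n$. By Step 1, there are at least $\tau^{-n}\ge e^{nL/3}$ of them.

If $x$ and $x'$ first differ in coordinate $j$, their power functions differ at $\theta_j$ by more than $\tau\sqrt\epsilon/(2n)=6\epsilon$. Each of these power functions is within $2\epsilon$ of an element of $\mathcal B_N$. So $\mathcal B_N$ contains at least $e^{nL/3}$ functions at mutual distances greater than $2\epsilon$.

*Step 3: signs on a grid determine the power function approximately.* A non-zero exponential sum is real analytic, so its zero set is Lebesgue null. By Assumption 2, each $q\in\mathcal B_N$ therefore has the form

$$
q(\theta)=\mathrm P_\theta(F(T)>0),\qquad F(t)=\sum_{i=1}^N\beta_ie^{\xi_i\cdot t}.
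$$

Let $M=\lceil L^2\rceil$, $D=\lceil\epsilon^{-2/a}\rceil$ and $\Gamma=D^{-1}\mathbb Z^d\cap[-M,M)^d$. Suppose that two such sums $F$ and $\widetilde F$ have the same signs on $\Gamma$. Let $A$ be the set of points in $[-M,M)^d$ at which exactly one of them is positive. Then $A\cap\Gamma=\emptyset$.

On a line parallel to a coordinate axis, each sum either vanishes identically or has fewer than $N$ zeros, by (Z). Along such a line, $\mathbb 1_A$ is therefore constant on all but at most $2N$ of the cells $[j/D,(j+1)/D)$. Its integral along the line differs from its left Riemann sum by at most $2N/D$.

Replace the $d$ integrals defining $|A|$ by Riemann sums, one coordinate at a time. Each replacement changes the value by at most $(2M)^{d-1}\cdot2N/D$, and the final sum is zero. Thus $|A|\le2Nd(2M)^{d-1}/D$. Since $N=O(L^d)$, this gives $B|A|^a\le\epsilon$.

By (9), $\mathrm P_\theta(T\notin[-M,M)^d)\le\epsilon$ for all $\theta\in\Theta$. So the two power functions are within $2\epsilon$ of each other. The functions found in Step 2 must therefore have distinct sign vectors on $\Gamma$.

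*Step 4: counting.* Put $z_{ij}=e^{\xi_{ij}/D}$ and $\beta_i'=\beta_ie^{-M\sum_j\xi_{ij}}$. At the grid point with coordinates $-M+k_j/D$, where $0\le k_j<2MD$, the value of $F$ is $\sum_i\beta'_i\prod_jz_{ij}^{k_j}$. This is a polynomial of degree at most $2dMD$ in $\ell=N(d+1)$ variables.

There are $(2MD)^d\ge\ell$ grid points. By (W), the number of sign vectors is at most

$$
\big(8ed\,(2MD)^{d+1}\big)^{\ell}\le\exp\big(3(d+1)^2NL/a\big).
$$

Comparison with Step 2 gives $n/3\le3(d+1)^2N/a$. ∎

## Appendix E: Proof of Theorem 7

We first record an elementary bound on coefficients.

**Lemma 10.** *Let $P$ be a polynomial on $\mathbb R^d$ of degree less than $m_j$ in the $j$-th variable. If $|P|\le1$ on $\prod_j[1,1+u_j]$, where $u_j>0$, then every coefficient of $P$ has modulus at most $\prod_j\big(2e(1+2/u_j)\big)^{m_j}$.*

*Proof.* In one variable, interpolate at the nodes $1+iu/m$, $0\le i<m$. The moduli of the coefficients of the $i$-th Lagrange polynomial sum to at most

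$$
\frac{(2+u)^{m-1}}{(u/m)^{m-1}\,i!\,(m-1-i)!}.
$$

Summing over $i$ and using $m^{m-1}/(m-1)!\le e^m$ gives the claim for $d=1$. Tensor-product interpolation gives the general case. ∎

*Proof of Theorem 7.* After translating $\theta$ and $T$, we may assume that $\theta_0=0$ and $\pi=\pi(0)e^{-\varphi}$, where $\varphi\ge0$ is convex and $\varphi(0)=0$. Write $r_j=r_j(L)$ and $k_j=L/\log(2+L/r_j)$. Below, $L$ is large, and $c,C>0$ denote constants independent of $L$ that may change from line to line.

*Step 1: geometry and tails.* Convexity gives

$$
\eta Q_L\subset Q_{\eta L}\quad(0<\eta\le1),\qquad Q_{AL}\subset AQ_L\quad(A\ge1). \tag{10}
$$

Since $\pi$ is a log-concave density, $\varphi(t)\ge c\|t\|-C$ and $Q_1$ has a non-empty interior. Let $z+J$ be the John ellipsoid of $Q_L$, with $J$ centered at the origin. John's theorem [21] states that $z+J\subset Q_L\subset z+dJ$. Consequently,

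$$
c\le r_j\le CL,\qquad\|z\|\le CL,\qquad Q_L\subset2dJ,
$$

where the last inclusion uses $0\in Q_L$. In particular, $k_j\to\infty$. For both $t$ and $\theta$, we use orthonormal coordinates along the axes of $J$.

For some $s>1$, the set $s\Theta$ still lies in the interior of $\{Z<\infty\}$. Hölder's inequality then gives

$$
\mathrm P_\theta(T\in E)\le C\,\mathrm P_0(T\in E)^{1-1/s}
$$

for all $\theta\in\Theta$ and Borel sets $E$. As $\pi$ is bounded, Assumption 2 holds. Moreover, $\mathrm P_0(T\notin Q_{AL})\le\pi(0)e^{-AL/2}\int e^{-\varphi/2}\,dt$. So we can fix $A\geq1$ such that

$$
\sup_{\theta\in\Theta}\mathrm P_\theta(T\notin Q_{AL})\le e^{-2L}. \tag{11}
$$

By Theorem 6, it remains to prove that $R(\epsilon/2)\le C\prod_jk_j$ and $R(\sqrt\epsilon)\ge c\prod_jk_j$.

*Step 2: upper bound on the rank.* Since $Q_{AL}\subset2AdJ$, there is a constant $b$ such that $|\theta_jt_j|\le br_j$ for $\theta\in\Theta$ and $t\in Q_{AL}$. Let $m_j=\lceil C_1k_j\rceil$ and $x_j=L/r_j\ge c$. If the constant $C_1$ is large enough, then

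$$
\frac{m_j}{ebr_j}\ge\frac{C_1x_j}{eb\log(2+x_j)}\ge\sqrt{2+x_j}.
$$

On $Q_{AL}$, the Taylor polynomial of $e^{\theta_jt_j}$ of degree $m_j-1$ therefore has error at most

$$
e^{br_j}(ebr_j/m_j)^{m_j}\le e^{br_j}e^{-C_1L/2}.
$$

Both the exponential and its Taylor polynomial are bounded there by $e^{br_j}$. So the product of the $d$ polynomials approximates $e^{\theta\cdot t}$ within $d\exp(b\sum_jr_j-C_1L/2)$. Since $r_j\le CL$, this is at most $e^{-2L}$ when $C_1$ is large enough.

Let $W$ consist of the functions $f_0\,P(T)\,\mathbb 1\{T\in Q_{AL}\}$, where $P$ has degree less than $m_j$ in $t_j$. We have $f_\theta=\frac{Z(0)}{Z(\theta)}f_0e^{\theta\cdot T}$. Together with (11), this shows that each $f_\theta$ is within $Ce^{-2L}\le\epsilon/2$ of $W$. Hence $R(\epsilon/2)\le\prod_jm_j\le C\prod_jk_j$.

*Step 3: lower bound on the rank.* Let $\eta\in(0,1)$ be a constant to be chosen. Until it is chosen, $c$ and $C$ do not depend on it. Now set

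$$
m_j=\lfloor\eta k_j\rfloor,\qquad \ell_j=\frac{r_j}{\sqrt d\,k_j}\ge\frac{c\,r_j}L .
$$

For multi-indices $i$ with $0\le i_j<m_j$, define the disjoint cells

$$
E_i=\eta z+\prod_j\big[i_j\ell_j,(i_j+1)\ell_j\big).
$$

They lie in $\eta(z+J)$, which is contained in $Q_{\eta L}$ by (10). Let $V$ be the space of functions

$$
v=\sum_i\beta_i\,\frac{\mathbb 1\{T\in E_i\}}{\pi(T)},
$$

set to zero outside the cells. Its dimension is $\prod_jm_j$, and $\|v\|_\infty\le Ce^{\eta L}\max_i|\beta_i|$.

With $P(x)=\sum_i\beta_i\prod_jx_j^{i_j}$, direct integration gives

$$
\int vf_\theta\,d\mu=\frac{Z(0)}{Z(\theta)}\,e^{\eta\theta\cdot z}\Big(\prod_j\int_0^{\ell_j}e^{\theta_jt}\,dt\Big)P\big(e^{\ell_1\theta_1},\dots,e^{\ell_d\theta_d}\big).
$$

Since $\Theta$ contains a ball about $0$, it contains $[0,b_0]^d$ for some $b_0>0$ that does not depend on the coordinates. On this cube, the factor in front of $P$ is at least $cL^{-d}e^{-C\eta L}$. As $\theta$ ranges over the cube, the argument of $P$ covers $\prod_j[1,1+b_0\ell_j]$. Moreover,

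$$
m_j\log\Big(2e\Big(1+\frac2{b_0\ell_j}\Big)\Big)\le C\eta k_j\log(2+L/r_j)=C\eta L .
$$

Lemma 10 now yields

$$
\sup_{\theta\in\Theta}\Big|\int vf_\theta\,d\mu\Big|\ge cL^{-d}e^{-C\eta L}\|v\|_\infty\qquad(v\in V).
$$

Fix $\eta$ so that $C\eta\le1/4$ in this inequality. For large $L$, the right side is at least $2\sqrt\epsilon\,\|v\|_\infty$. By (D), $w_n\ge2\sqrt\epsilon$ whenever $n<\prod_jm_j$. Since $k_j\to\infty$, we conclude that

$$
R(\sqrt\epsilon)\ge\prod_j\lfloor\eta k_j\rfloor\ge(\eta/2)^d\prod_jk_j. \qquad ∎
$$
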